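# THE SIMPLEX METHOD WITH USER-SPECIFIED PHASE I - PHASE II BALANCE: THE EXISTENCE OF A BALANCED MONOTONE PIVOT PATH IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Freund's potential reduction algorithm solves a linear program from an infeasible "warm start" while keeping two guarantees. The infeasibility $\xi^Tx$ never increases, and the optimal value gap $c^Tx-z^*$ never exceeds $\beta\xi^Tx$, where $\beta>0$ is chosen by the user. This paper asks whether a sequence of simplex pivots from a warm start vertex can keep the same two guarantees. For problems whose Phase I region is a polytope, we prove the following. (i) On a nondegenerate polytope, such a sequence exists for all data if and only if the polytope is affinely a product of simplices. (ii) For every fixed rational $\beta>0$, and data encoded in binary, deciding whether such a sequence exists is PSPACE-complete, even for nondegenerate uncapacitated flows in an acyclic network. (iii) With one side constraint, it is PSPACE-hard to distinguish instances that have such a sequence from instances in which every pivot sequence to the optimum either is unbalanced for all $\beta$ or multiplies the infeasibility by more than a prescribed factor. This holds even when the optimum is within eight pivots of the warm start. (iv) As a by-product, it is PSPACE-complete to decide whether one given basis of a nondegenerate shortest path problem can be reached from another by improving pivots. None of these results depends on a pivot rule.

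**Key words:** Linear program, simplex method, warm start, monotone path, PSPACE-completeness.

**Running Header:** balanced pivoting from a "warm start"

## 1. Introduction

This paper studies whether the simplex method, started at an infeasible point, can respect a prescribed balance between progress toward feasibility (Phase I) and progress toward optimality (Phase II).

Interior point methods that work on both phases at once were developed by de Ghellinck and Vial [13], Anstreicher [2], and Todd [19], among others. In Anstreicher's formulation one minimizes $c^Tx$ subject to $Ax=b$, $x\ge0$ and $\xi^Tx=0$. The iterates satisfy all constraints but the last, and $\xi^Tx\ge 0$ measures their infeasibility. Let $z^*$ be the optimal value. Freund [10] let the user choose a parameter $\beta>0$, and gave a polynomial-time algorithm whose iterates satisfy

$$\xi^Tx^{k+1}\le\xi^Tx^k, \tag{1.1}$$

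$$c^Tx^k-z^*\le\beta\,\xi^Tx^k. \tag{1.2}$$

He later gave a trajectory-following algorithm that maintains (1.2), see [11].

**Balance and the Simplex Method.** The warm starts that motivate [10] are bases left over from an earlier version of a model. It is therefore natural to ask whether (1.1) and (1.2) can be obtained by pivoting from such a basis. Either condition alone can always be met (see Section 6). The two together can fail, as the trapezoid

$$0\le y\le1,\qquad 0\le w\le 1+y$$

shows. Let $w$ be the infeasibility, let $-y$ be the objective, and start at $(y,w)=(0,1)$. One neighbor, $(1,2)$, violates (1.1). The other, $(0,0)$, is feasible but not optimal, and so violates (1.2) for every $\beta$.

One might hope that this obstruction is exceptional, or easy to detect, or removable by allowing some tolerance or by starting close to the optimum. We show that each of these hopes fails. Call a path of adjacent vertices *admissible* if it satisfies (1.1) and (1.2) and ends at an optimal solution. Assuming that the Phase I region is bounded, our results are these:

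(i) The only nondegenerate polytopes on which an admissible path always exists are the affine products of simplices (Theorem 3.2).

(ii) Deciding whether an admissible path exists is PSPACE-complete, even for nondegenerate flows in an acyclic network (Theorem 5.1).

(iii) With one side constraint, the problem remains hard if we allow any increase of $\beta$ together with an increase of the infeasibility by any prescribed factor. This is so even if the optimum is unique, known, and within eight pivots of the start (Theorem 5.2).

(iv) Reachability of one basis from another by improving pivots is PSPACE-complete for nondegenerate shortest path problems (Corollary 4.1).

The hard instances contain exponentially large numbers, written in binary.

Earlier hardness results on pivoting are mainly of two kinds. Those of the first kind fix a pivot rule and ask what it will do. Adler, Papadimitriou and Rubinstein [1] constructed a rule for which it is PSPACE-complete to tell whether a given basis is visited. Fearnley and Savani [9] proved PSPACE-completeness results for Dantzig's rule, and Disser and Skutella [8] showed that the simplex and network simplex methods can implicitly solve any problem in NP. Results of the second kind leave the pivots free and ask for a short path. Here NP-hardness is due to De Loera, Kafer and Sanità [7], to Cardinal and Steiner [6], and, for simple polytopes, to Black and Steiner [4]. In our problem the pivots are free and the length is unrestricted, so two linear functions alone must control the computation. To the best of our knowledge, the question has not been studied before, and (iv) is also new.

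The closest work in technique is on reconfiguration. We reduce from a word problem of Wrochna [20], and borrow his device of storing a word in overlapping blocks. Cardinal et al. [5] proved PSPACE-completeness for reconfiguring subset sums by moves of three elements, and for paths in a cube subject to a constant number of linear inequalities. Like them, we pack many equations into the digits of one number. The moves in those problems are reversible, whereas improving pivots are not. The main new ingredient here is a system of time stamps that turns exponentially many reversible moves into improving pivots, while the objective value hardly changes.

Section 2 fixes the notation and the problem. Section 3 treats the polytopes on which balanced pivoting is always possible. Section 4 contains the main construction, and Section 5 derives the complexity results from it. Section 6 discusses modifications under which the obstruction disappears.

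## 2. Notation, Problem Formulation, and Conventions

**Problem Formulation**

Let $A$ be an $m\times n$ matrix of rank $m$, and let $P=\{x\mid Ax=b,\ x\ge0\}$ be the Phase I region. We consider

$$\text{LP:}\qquad z^*=\text{minimize } c^Tx\quad\text{s.t.}\quad x\in P,\ \ \xi^Tx=0, \tag{2.1}$$

with data $(A,\xi,b,c,x^0,\beta)$ that satisfy:

A(i) $P$ is bounded.

A(ii) $\xi\ge0$, and LP is feasible.

A(iii) $x^0$ is a vertex of $P$, and $\xi^Tx^0>0$.

A(iv) $\beta>0$, and $c^Tx^0-z^*<\beta\xi^Tx^0$.

In [10] the vector $\xi$ is arbitrary and $\xi^Tx\ge0$ is a Phase I constraint. Introducing the slack $w=\xi^Tx$ converts that form to ours, with $\xi$ a unit vector. Assumption A(iv) is the initial balance condition of [10] with the best possible lower bound on $z^*$.

**Admissible Paths**

A *pivot path* is a finite sequence $x^0,x^1,\dots$ of vertices of $P$, each adjacent to the next, whose last member is optimal for LP. It is *monotone* if it satisfies (1.1), *balanced* if every vertex satisfies (1.2), and *admissible* if it is both. With $\ell=c-\beta\xi$, a point is balanced exactly when

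$$\ell^Tx\le z^*. \tag{2.2}$$

In particular, for every $\beta$, a point of $P$ with $\xi^Tx=0$ is balanced if and only if it is optimal.

We call $P$ *nondegenerate* if every vertex has $m$ positive components. In that case two vertices are adjacent exactly when their supports differ by one exchange, so that edges and pivots coincide.

For a fixed rational $\beta>0$, let $\mathrm{BAL}_\beta$ be the problem of deciding whether rational data satisfying A(i)-A(iv) have an admissible path.

**Proposition 2.1.** $\mathrm{BAL}_\beta$ is in PSPACE.

**Proof:** Compute $z^*$ and guess the path one vertex at a time. Vertices have polynomial size, and adjacency, (1.1) and (1.2) can be tested in polynomial time. Nondeterministic polynomial space equals PSPACE, by Savitch [18]. □

## 3. Polytopes on Which Balanced Pivoting Is Always Possible

We begin with a sufficient condition. Its proof combines a symmetry of the kind studied by Naddef and Pulleyblank [17] with an induction on dimension as in Naddef [16].

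**Theorem 3.1.** Suppose $P$ is affinely equivalent to a polytope $\{x\mid A'x=b',\ x\ge0\}$ whose vertices are 0/1 vectors. Then all data satisfying A(i)-A(iv) have an admissible path with at most $\dim P$ edges.

**Proof:** The argument uses only that $\ell^Tx$ and $\xi^Tx$ are affine functions and that the latter is nonnegative on $P$. We may therefore assume that $P$ itself has the stated form.

Let $v$ be an optimal vertex, and let $u\ne v$ be a balanced vertex, so that $\ell^Tu\le z^*=\ell^Tv$. Let $F$ be the smallest face containing $u$ and $v$. Then $(u+v)/2$ lies in the relative interior of $F$. Since $0\le x_j\le1$ on $P$, every coordinate in which $u$ and $v$ agree is constant on $F$. In every other coordinate $u_j+v_j=1$. Hence $u+v-y\in P$ for all $y\in F$, and so

$$\xi^Ty\le\xi^Tu+\xi^Tv=\xi^Tu\qquad\text{for all }y\in F. \tag{3.1}$$

Write $v-u=\sum_i\alpha_i(y^i-u)$, where the $y^i$ are the neighbors of $u$ in $F$ and $\alpha_i\ge0$. Because $v$ is a vertex other than $u$, we have $\sum_i\alpha_i\ge1$. Since $\ell^T(v-u)\ge0$, some neighbor $y$ has $\ell^T(y-u)\le\ell^T(v-u)$. This $y$ is balanced, and by (3.1) the step from $u$ to $y$ is monotone.

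The support of one vertex cannot contain that of another, so $u_j=1$ and $y_j=0$ for some $j$. Then $x_j$ is not constant on $F$, and so $v_j=0$. Thus $y$ and $v$ lie in a proper face of $F$. Starting from $u=x^0$, we reach $v$ in at most $\dim P$ steps. □

For nondegenerate polytopes there is a strong converse.

**Theorem 3.2 (Characterization).** Let $P$ be nonempty, bounded and nondegenerate. The following are equivalent:

(i) All $(\xi,c,x^0,\beta)$ satisfying A(ii)-A(iv) have an admissible path.

(ii) For every $c$, and every unit vector $\xi$ and vertex $x^0$ satisfying A(ii)-A(iii), there is an admissible path for some $\beta$.

(iii) $P$ is affinely equivalent to a Cartesian product of simplices.

**Proof:** Theorem 3.1 shows that (iii) implies (i), and (i) implies (ii) on taking $\beta$ large. Assume (ii). Call a variable *essential* if it vanishes at some vertex. We first show that an essential variable $x_j$ takes only one positive value on the vertices.

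Let $\xi^Tx=x_j$ and $F=\{x\in P\mid x_j=0\}$. Each vertex $v$ of $F$ has exactly one neighbor $v^+$ outside $F$, obtained by entering $x_j$. Let $v,y$ be vertices of $F$. Choose $c$ so that $y$ is the unique optimum, and let $x^0=v^+$. An admissible path must first meet $F$ at $y$, and so it passes through $y^+$. Hence $y^+_j\le v^+_j$. By symmetry all these values equal one number $h>0$. Moreover, $v^+$ is joined to every $y^+$ by a path on which $x_j=h$.

Write the tableau row of $x_j$ at $v^+$ as

$$x_j+\sum_{k\in R}a_kx_k=h, \tag{3.2}$$

where $R$ indexes the nonbasic variables with nonzero coefficients. As long as all variables of $R$ are nonbasic, entering one of them changes $x_j$, by nondegeneracy. They therefore remain nonbasic along the path to $y^+$. Exactly one variable enters in the pivot from $y^+$ to $y$, and by (3.2) it is some $x_k$ with $k\in R$ and $a_k>0$.

It follows that a variable $x_k$ with $k\in R$ and $a_k<0$ would vanish at every vertex of $F$. This is impossible, since entering it at $v$ would give a vertex of $F$ where it is positive. Thus all $a_k>0$, and $x_j\le h$ on $P$. No vertex has $0<x_j<h$, because a monotone path from it could not reach any $y^+$. Hence $x_j\in\{0,h\}$ at all vertices.

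The remaining step is in essence the theorem of Kaibel and Wolff [14] on simple 0/1 polytopes. Scale the essential variables to take the values 0 and 1, and fix a vertex. Entering any nonbasic variable raises it to 1, sends exactly one essential basic variable from 1 to 0, and leaves the others at 1. The tableau rows of the essential basic variables therefore read $x_j+\sum_{k\in R_j}x_k=1$, where the sets $R_j$ partition the nonbasic variables. The inessential variables are positive throughout $P$, so their sign constraints are redundant. This proves (iii). □

## 4. A Shortest Path Problem That Simulates a Word Problem

We work with uncapacitated flows in an acyclic network, with parallel arcs allowed. There is one sink, and every other node has a positive supply. A *tree* $\tau$ is a choice of one outgoing arc at each node other than the sink, and $V_\tau(i)$ is the length of the path in $\tau$ from $i$ to the sink.

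By Proposition A.1 of the Appendix, the flow polytope is nondegenerate, its vertices are the trees, and a pivot changes the arc at one node. We write $\varphi$ for the sum over all arcs of length times flow. A pivot is *improving* if it strictly decreases $\varphi$.

**The Word Problem**

Let $H=(\Sigma,E)$ be a digraph. An *$H$-word* is a word over $\Sigma$ in which every two consecutive symbols form an arc of $H$. We use the following result.

**Theorem 4.1 (Wrochna [20, Theorem 3]).** There is a fixed $H$ for which the following problem is PSPACE-complete: given $H$-words $y^0,y^1$ of equal length, decide whether $y^0$ can be turned into $y^1$ by changing one symbol at a time, passing only through $H$-words.

Fix an instance, with words of length $r-1\ge 1$. We first arrange for the start and the target to be almost equal, by Bennett's device [3] of computing, recording the answer, and undoing the computation.

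A *letter* is a triple $(y,g,f)\in\Sigma\times\{0,1\}^2$. A word of $r$ letters $(y_i,g_i,f_i)$ is *valid* if

$$y_1\cdots y_{r-1}\text{ is an }H\text{-word}, \tag{4.1a}$$

$$g_1\ge\dots\ge g_{r-1},\quad\text{and}\quad g_i=1\text{ implies }y_i=y^1_i\ \ (i<r), \tag{4.1b}$$

$$f_{r-1}\ne f_r\text{ implies }g_{r-1}=1. \tag{4.1c}$$

These are all conditions on single letters or on pairs of consecutive letters. A *move* changes one letter and preserves validity. The last letter is *flagged* if $f_r=1$.

Let $a$ be a valid word with $y_1\cdots y_{r-1}=y^0$ and all $g_i=f_i=0$. Let $a'$ be the valid word obtained from $a$ by setting $f_{r-1}=f_r=1$.

**Lemma 4.1.** In a yes-instance, $a'$ can be reached from $a$ by moves. In a no-instance, no word reachable from $a$ has a flagged last letter.

**Proof:** In a yes-instance, turn $y^0$ into $y^1$, and then raise $g_1,\dots,g_{r-1},f_{r-1},f_r$ in this order. Next lower $g_{r-1},\dots,g_1$, and turn $y^1$ back into $y^0$. In a no-instance, $y^1$ never appears, so $g_{r-1}=0$ and $f_{r-1}=f_r$ throughout. One move cannot change both of these bits, so both remain 0. □

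Encode the letters as $1,\dots,\gamma-1$, and let 0 denote a blank. Set

$$D=r\lceil\log_2\gamma\rceil,\quad i^*=D+r+1,\quad N=i^*+D+1,\quad T=2^{D+1},\quad Z=8NT.$$

Note that $D\ge6$. We place the word in the *active* positions $D+2,\dots,i^*$, and put blanks in the other positions of $0,\dots,N+1$.

**The Schedule and the Time Stamps**

The nodes are $0,\dots,N$. The *depth* of a node is its distance from the interval $[D+1,i^*]$. A *head* starts at node 1 and moves one node at a time, in $T$ sweeps. For $j=1,\dots,2^D$, let $2^{\nu(j)}$ be the largest power of 2 dividing $j$. Sweep $2j-1$ goes right to node $i^*+\nu(j)$, and sweep $2j$ goes left to node $D+1-\nu(j)$. The head thus ends at node 1. (The sequence $\nu(j)$ is the one familiar from the Gray code and the Klee-Minty cube [15].)

Each node $i$ has a *stamp* $\sigma_i$, initially 0. When the head leaves node $i$ in sweep $k$, we set $\sigma_i=k$. There is one exception: in the last sweep, nodes $i<i^*$ receive $T+Z$ instead of $T$. Each step of the head strictly increases one stamp, and $\sigma_0=\sigma_N=0$ always.

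The stamps take exponentially many values, but their differences do not. For $i=1,\dots,N$, let $\delta_i$ be the smaller of the depths of nodes $i-1$ and $i$, and put

$$\Lambda_i=\{\,j\,2^{\delta_i+1}+j'\mid j,j'\text{ integers},\ |j|\le3,\ |j'|\le2\,\}.$$

Since $\delta_i\le D$, we have $\Lambda_i\subset[-4T,4T]$.

**Lemma 4.2.** At all times $\sigma_i-\sigma_{i-1}\in\Lambda_i\cup(\Lambda_i+Z)$, except that for $i=i^*$ the difference may lie in $\Lambda_i-Z$ during the last sweep.

**Proof:** First ignore the term $Z$. We claim that during sweep $k$, the stamp of a node of depth $\delta$ lies in $[k-2^{\delta+1},k]$ and is within 1 of a multiple of $2^{\delta+1}$.

For nodes $0$ and $N$ this is clear. The head leaves a node of depth 0 at least once in any two consecutive sweeps, which gives the claim for $\delta=0$. Now let $1\le\delta\le D$, and read sweep numbers modulo $2^{\delta+1}$. The head leaves node $i^*+\delta$ in every sweep congruent to 0, and otherwise only in sweeps congruent to $-1$. It leaves node $D+1-\delta$ in every sweep congruent to 1, and otherwise only in sweeps congruent to 0. This proves the claim.

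Hence $\sigma_i-\sigma_{i-1}$ has absolute value at most $2^{\delta_i+2}$ and is within 2 of a multiple of $2^{\delta_i+1}$. It therefore lies in $\Lambda_i$. Finally, the nodes that have received the term $Z$ form an interval which, if nonempty, ends at $i^*-1$. This adds $Z$ to one difference and subtracts $Z$ from the difference at $i^*$. □

**The Network**

For $i=1,\dots,N$, *cell* $i$ lies between nodes $i-1$ and $i$. A *content* $\kappa$ of cell $i$ consists of:

(a) symbols $(\kappa^-,\kappa^0,\kappa^+)$ for positions $i-1,i,i+1$, which are blank exactly at the inactive positions and satisfy those conditions of (4.1) that involve only these positions;

(b) a *label* $\lambda(\kappa)\in\Lambda_i\cup(\Lambda_i+Z)$. If $i=i^*$ and $\kappa^0$ is flagged, labels in $\Lambda_i-Z$ are also allowed.

Let a rational $\mu\in(0,\frac1{10}]$ be given, and put

$$G=N+\gamma^2,\qquad M=G^{N+3},\qquad \varepsilon=\frac{\mu}{4N^2Z},\qquad\theta=-6NTM.$$

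Define the codes $L(\kappa)=\gamma\kappa^-+\kappa^0$ and $R(\kappa)=\gamma\kappa^0+\kappa^+$, which lie in $[0,\gamma^2)$, and the weight

$$\omega_i(\kappa)=(M+\varepsilon i)\,\lambda(\kappa)+G^iR(\kappa)-G^{i-1}L(\kappa). \tag{4.2}$$

For each content $\kappa$ of cell $i$ there is a *short arc* from $i-1$ to $i$, of length $\omega_i(\kappa)$. For each pair of contents $\kappa,\kappa'$ of cells $i,i+1$ there is a *long arc* from $i-1$ to $i+1$, of length $\omega_i(\kappa)+\omega_{i+1}(\kappa')+1$.

Node $N$ is the sink and node 0 has supply 1. Every other node has supply $\eta=\mu/(2N^2W)$, where $W\ge1$ is the largest absolute arc length. Let $Q$ be the flow polytope. There are $O(N)$ arcs, and the data can be computed in time polynomial in $r$ and the size of $\mu$.

A directed path assigns a content to each cell that it crosses. Since all labels satisfy $|\lambda|\le2Z$, the terms in $\varepsilon$ contribute at most $\mu/2$ in absolute value to the length of any path. For every path we therefore have

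$$\big|\,\text{length}-M\cdot(\text{sum of labels})\,\big|\le NG^{N+1}+N+1<M/2. \tag{4.3}$$

The *main path* of a tree $\tau$ is its path from 0 to $N$. Suppose that it has $h$ long arcs and contents $\kappa_1,\dots,\kappa_N$. The blanks give $L(\kappa_1)=R(\kappa_N)=0$, and so

$$V_\tau(0)=I(\tau)+\varepsilon\sum_{i=1}^N i\,\lambda(\kappa_i), \tag{4.4}$$

where $I(\tau)$ is the integer

$$I(\tau)=h+\sum_{i=1}^{N-1}G^i\big(R(\kappa_i)-L(\kappa_{i+1})\big)+M\sum_{i=1}^N\lambda(\kappa_i). \tag{4.5}$$

Since $\varphi(\tau)=V_\tau(0)+\eta\sum_{i=1}^{N-1}V_\tau(i)$, the choice of $\eta$ gives

$$|\varphi(\tau)-I(\tau)|\le\mu. \tag{4.6}$$

Call $\tau$ *regular* if $I(\tau)=1$. By (4.6), every tree with $|\varphi(\tau)-1|\le\frac12$ is regular.

**The Initial and Final Trees**

A *configuration* consists of a valid word together with the head position $p$ and the stamps at some moment of the schedule. During the last sweep we require the word to be $a'$. A configuration gives cell $i$ the symbols in positions $i-1,i,i+1$ and the label $\sigma_i-\sigma_{i-1}$. By Lemma 4.2, this is a content.

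The *path of the configuration* carries these contents and visits every node except $p$. The labels on this path from a node $i\ne p$ to $N$ sum to $-\sigma_i$. By (4.5) the path has $I=1$, and by (4.4) its length is

$$1-\varepsilon\sum_i\sigma_i. \tag{4.7}$$

A tree *represents* the configuration if it contains this path, and if the labels on its own path from $p$ to $N$ sum to $-\sigma_p$.

Let $u$ be the tree that contains the path of the initial configuration (word $a$, head at 1, all stamps 0) and uses at node 1 the short arc with label 0. It represents that configuration.

The final configuration has word $a'$, head at 1, and stamps

$$\sigma_1=1,\qquad\sigma_i=T+Z\ \ (2\le i<i^*),\qquad\sigma_i=T\ \ (i^*\le i<N). \tag{4.8}$$

One step earlier, the head is at node 2 and $\sigma_2=2^D+1$, with everything else the same. Let $v$ be the tree that contains the path of the final configuration and uses at node 1 the long arc of this preceding configuration. Both $u$ and $v$ can be written down without knowing the answer to the word problem.

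**Theorem 4.2 (Simulation).**

(i) The trees $u$ and $v$ are regular, their main paths visit the same nodes, and they differ at no more than seven nodes. Also $V_v(2)<\theta-1$.

(ii) In a yes-instance, a sequence of improving pivots leads from $u$ to $v$ through regular trees.

(iii) In a no-instance, every tree $\tau$ that can be reached from $u$ by arbitrary pivots through regular trees (including $\tau$ itself) has $V_\tau(2)>\theta$. In particular, $\tau\ne v$.

**Proof:** (i) Both main paths are paths of configurations with the head at node 1. By (4.8), the labels of the two configurations differ only in cells $1,2,i^*,N$. Their symbols differ only in cells $i^*-2,\dots,i^*+1$. So the trees differ only at the nodes $0,1,i^*-3,\dots,i^*,N-1$. By (4.3), $V_v(2)<-M(T+Z)+M/2<\theta-1$.

(ii) By Lemma 4.1, $a'$ can be reached from $a$ in fewer than $\gamma^r\le2^D$ moves. Run the schedule, and make one of these moves in each rightward sweep until none is left. A move at position $i$ is made as the head goes from node $i-1$ to node $i$. Every rightward sweep contains this step for every active $i$. The word is therefore $a'$ before the last sweep begins.

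We show that each step of the head is realized by two improving pivots. Suppose the current tree represents the current configuration, and the head goes from $p$ to $p'=p\pm1$. Let $l=\min\{p,p'\}$. Only the stamp $\sigma_p$ changes, and possibly the letter in position $l+1$. Hence only cells $l,l+1,l+2$ change their contents. The old and new paths agree except between nodes $l-1$ and $l+2$, where

$$\text{the old path is }\ l-1\to p'\to l+2,\qquad\text{the new path is }\ l-1\to p\to l+2.$$

First give node $p$ its arc on the new path. The label sum from $p$ changes from $-\sigma_p^{\rm old}$ to $-\sigma_p^{\rm new}$, a decrease of at least 1. By (4.3), $V(p)$ strictly decreases. So this is a change of arc, and it is an improving pivot by Proposition A.1. The main path is not affected.

Next give node $l-1$ its arc on the new path. The main path becomes the new path, which is strictly shorter by (4.7). Its portion before $l-1$ is unchanged, so $V(l-1)$ strictly decreases, and this pivot is also improving.

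Node $p'$ has kept its arc to $l+2$, and the path from $l+2$ is unchanged. The label sum from $p'$ is thus still $-\sigma_{p'}$, and the new tree represents the new configuration. All main paths that occur are paths of configurations, so all the trees are regular. The last tree is $v$.

(iii) Let $\tau$ be regular. In (4.5), the numbers $h-1$ and $R(\kappa_i)-L(\kappa_{i+1})$ are smaller than $G$ in absolute value. Reducing the equation $I(\tau)=1$ modulo $G,G^2,\dots,G^N$ in turn shows that all of them vanish. So the main path skips exactly one node, and neighboring contents agree where they overlap. The main path therefore spells a valid word.

Consider a pivot at node $l$ between two regular trees. If $l$ is not on the main path, the word does not change. Otherwise the two main paths agree up to $l$, and they agree again from their first common node after $l$ onward. Each skips only one node, so this common node is at most $l+3$. Thus the contents change only within three consecutive cells. Every active letter is recorded in three consecutive cells, so changing two letters would change at least four cells. The word therefore changes by at most one move.

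By Lemma 4.1, a tree $\tau$ as in (iii) has an unflagged last letter on its main path. Either node 2 is on that path, or it is the only node skipped, in which case its arc joins the main path at node 3 or 4. Since $i^*>4$, the path from node 2 gives cell $i^*$ the same content as the main path does. All its labels are thus at least $-4T$. By (4.3), $V_\tau(2)>-4NTM-M/2>\theta$. □

**Corollary 4.1.** Given an acyclic network with one sink, rational arc lengths, positive supplies at all other nodes, and two trees $u,v$, it is PSPACE-complete to decide whether improving pivots can lead from $u$ to $v$.

**Proof:** Membership follows as in Proposition 2.1. For hardness take $\mu=\frac1{10}$. Along any improving sequence from $u$ to $v$ we have $\frac9{10}\le\varphi(v)\le\varphi\le\varphi(u)\le\frac{11}{10}$, so every tree in it is regular. Now apply Theorems 4.1 and 4.2. □

## 5. The Complexity of Balanced Pivoting

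We now use the two guarantees to confine a pivot path to regular trees. Monotonicity will bound $\varphi$ from above, and the balancing constraint will bound it from below.

**Theorem 5.1 (Completeness).** For every fixed rational $\beta>0$, $\mathrm{BAL}_\beta$ is PSPACE-complete. This holds even when $P$ is the nondegenerate polytope of uncapacitated flows in an acyclic network, $c$ has one nonzero entry, $z^*=0$, and every feasible solution of LP is optimal.

**Proof:** By Proposition 2.1 it suffices to prove hardness. Take the network of Section 4 with $\mu=\frac1{10}$. Add a node $s$ with supply 1, an arc $e_1$ from $s$ to $N$ of length $\theta$, and an arc $e_2$ from $s$ to node 2 of length 0. Let $P$ be the flow polytope and $\hat\varphi$ the total length. The vertices of $P$ are the pairs $(\tau,e_1)$ and $(\tau,e_2)$, and

$$\hat\varphi(\tau,e_1)=\varphi(\tau)+\theta,\qquad\hat\varphi(\tau,e_2)=\varphi(\tau)+V_\tau(2). \tag{5.1}$$

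Let $V^*(i)$ be the shortest distance from $i$ to $N$. For an arc $e$ from $i$ to $j$, define

$$\xi_e=\text{length}(e)+V^*(j)-V^*(i)\ge0.$$

Then $\xi^Tx=\hat\varphi(x)-\min_P\hat\varphi$ on $P$, so A(ii) holds. Since $V^*(2)\le V_v(2)<\theta-1$, we have $\xi_{e_1}>1$. Set

$$x^0=(u,e_1),\qquad c^Tx=\beta\left(\xi^Tx^0-\tfrac14\right)x_{e_1}.$$

Then $\xi^Tx^0>1$. Every feasible solution of LP has $x_{e_1}=0$ and is optimal, with $z^*=0$. Thus A(i)-A(iv) hold. Every vertex $(\tau,e_2)$ is balanced, and by (5.1),

$$(\tau,e_1)\text{ is balanced}\iff\varphi(\tau)\ge\varphi(u)-\tfrac14. \tag{5.2}$$

In a yes-instance, follow the pivots of Theorem 4.2(ii) to $(v,e_1)$. By (4.6), $\varphi$ falls by at most $\frac15$ in total, so these vertices are balanced. Then replace $e_1$ by $e_2$, which decreases $\hat\varphi$ because $V_v(2)<\theta$. Continue with any improving pivots until $\hat\varphi$ is minimal. This path is admissible.

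In a no-instance, suppose an admissible path exists. It must at some point replace $e_1$ by $e_2$. Until it first does so, monotonicity and (5.2) give $\varphi(u)-\frac14\le\varphi(\tau)\le\varphi(u)$, so all the trees $\tau$ visited are regular. By (5.1) and Theorem 4.2(iii), the replacement increases $\xi^Tx$ by $V_\tau(2)-\theta>0$. This contradicts monotonicity. □

In these instances any run of Phase I solves LP, so the difficulty is due entirely to the balancing constraint. Note also that the graph of $P$ is the graph of a product of simplices. Affine equivalence in Theorem 3.2 therefore cannot be weakened to a condition on the graph.

The next theorem shows that neither tolerance nor a very good warm start helps.

**Theorem 5.2 (Hardness with a Gap).** Fix a rational $\beta>0$. From an instance of the problem in Theorem 4.1 and an integer $K\ge1$, one can construct data satisfying A(i)-A(iv), in time polynomial in the size of the instance and $\log K$, such that:

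(i) LP is an acyclic network flow problem with one equality side constraint, $\xi^Tx$ is the artificial variable of that constraint, and $P$ is nondegenerate.

(ii) LP has a unique optimal solution, and the construction provides a pivot path to it with at most eight pivots.

(iii) In a yes-instance, there is an admissible path.

(iv) In a no-instance, every pivot path contains either a feasible nonoptimal vertex, which violates (1.2) for every value of the balancing parameter, or a vertex with $\xi^Tx>K\,\xi^Tx^0$.

In particular, it is PSPACE-hard to distinguish (iii) from (iv).

**Proof:** Take the network of Section 4 with $\mu=1/(16K)$, and let $\psi(x)=1+4K(\varphi(x)-1)$. By (4.6), every tree satisfies

$$\psi(\tau)<0\ \text{ if }I(\tau)\le0,\qquad\tfrac34\le\psi(\tau)\le\tfrac54\ \text{ if }I(\tau)=1,\qquad\psi(\tau)>4K\ \text{ if }I(\tau)\ge2. \tag{5.3}$$

The side constraint is $\psi(x)=0$. Thus

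$$P=\{(x,w)\mid x\in Q,\ \psi(x)-w=0,\ w\ge0\},$$

the infeasibility is $w$, and the warm start is $(u,\psi(u))$.

At node 2, the tree $v$ uses the short arc with label 0. Let $v^-$ be obtained from $v$ by using the parallel arc with label $-1$ instead. Then $I(v^-)=1-M$, so $\psi(v^-)<0<\psi(v)$. Give cost 0 to $w$ and to the arcs of $v\cup v^-$, and cost $\beta/(4N)$ to all other arcs. The total supply is at most 2 and every path has at most $N$ arcs, so the cost is at most $\beta/2$ throughout $P$.

(i) The system has $N+1$ independent rows. Every point of $P$ has at least $N$ positive flows. If it has exactly $N$, its flow is a tree, and then $w>0$ by (5.3). Hence $P$ is nondegenerate. Its vertices with $w>0$ are the points $(\tau,\psi(\tau))$ with $I(\tau)\ge1$. We call them *upper* vertices. Two upper vertices are adjacent exactly when their trees differ at one node.

(ii) The flows of cost 0 form the segment between $v$ and $v^-$, and $\psi$ vanishes at exactly one point of this segment. That point gives the unique optimal solution $x^*$. So $z^*=0$, and A(i)-A(iv) hold. The support of $x^*$ is $v\cup v^-$, and so its only upper neighbor is $(v,\psi(v))$.

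Now change $u$ into $v$ one node at a time, in at most seven pivots. The main path visits the same nodes throughout, so the effects of these changes on $I$ are additive. Make the changes that increase $I$ first. Since $I(u)=I(v)=1$, we have $I\ge1$ throughout, and all these trees give upper vertices. One more pivot reaches $x^*$.

(iii) Follow the upper vertices given by Theorem 4.2(ii), and then pivot to $x^*$. The infeasibility strictly decreases. At each of these upper vertices, the optimal value gap is at most $\beta/2<\beta w$.

(iv) Suppose the first feasible vertex of a pivot path is optimal. The vertices before it are upper vertices, and their trees form a pivot sequence from $u$ to $v$. By Theorem 4.2(iii), one of these trees is not regular, and so it has $I\ge2$. By (5.3), its infeasibility exceeds $4K>K\psi(u)$. □

The paths constructed for yes-instances satisfy (1.1) strictly, and satisfy (1.2) strictly before their last vertex. Both theorems therefore also hold if the guarantees are required in this strict form. Theorem 5.2 also shows that it is PSPACE-hard to decide whether an admissible path exists for any value of $\beta$ at all.

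## 6. Modifications That Restore the Balance

The observations in this section follow from standard facts. They show how little must be changed for the obstruction to disappear.

**Dropping one of the two guarantees.** A monotone pivot path is given by Phase I followed by Phase II. For a balanced path, follow edges that decrease $\ell^Tx$ from $x^0$ to the face of $P$ where $\ell^Tx$ is least. Do the same from an optimal vertex, and join the two paths within that face. Every vertex used satisfies (2.2). By Theorem 5.2, however, a balanced path may be forced to increase the infeasibility by an arbitrarily large factor.

**Pivoting with the balancing constraint in the tableau.** As in [10], let $P_B=\{x\in P\mid\ell^Tx\le B\}$. The point $x^0$ is a vertex of $P_{z^*}$, all points of $P_{z^*}$ are balanced, and the minimizers of $\xi^Tx$ over $P_{z^*}$ are the optimal solutions of LP. The simplex method on $P_{z^*}$ therefore keeps both guarantees. If $z^*$ is unknown, one can first minimize $\xi^Tx$ over $P_B$ with $B=\ell^Tx^0<z^*$, and then raise $B$ parametrically. The minimum first reaches zero at $B=z^*$.

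Each edge of $P_B$ lies in a face of $P$ of dimension at most two. So both guarantees can always be kept by steps within two-dimensional faces of $P$, while deciding whether they can be kept by a path of adjacent vertices is PSPACE-complete.

**Dual feasible warm starts.** Suppose $x^0$ minimizes $c^Tx-\rho\,\xi^Tx$ over $P$ for some $\rho$. Decreasing $\rho$ by the method of Gass and Saaty [12] gives a monotone pivot path. Each of its vertices attains the value of the convex function $z(t)=\min\{c^Tx\mid x\in P,\ \xi^Tx=t\}$. The inequality $z(t)\le z^*+\beta t$ holds at $t=0$ and at $t=\xi^Tx^0$, and hence in between. The path is therefore admissible.

**Small data.** Our construction uses exponentially large lengths and exponentially small supplies. We have not determined the complexity of $\mathrm{BAL}_\beta$ when the data are written in unary.

## Appendix

The following facts are standard.

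**Proposition A.1.** Consider uncapacitated flows in an acyclic network with one sink, in which every other node $i$ has an outgoing arc and a supply $b_i>0$. Impose flow conservation at the nodes other than the sink. Then:

(i) The flow polytope is bounded and nondegenerate, and its vertices correspond to the trees. Two trees are adjacent exactly when they differ at one node.

(ii) $\varphi(\tau)=\sum_ib_iV_\tau(i)$, and a pivot at node $i$ that strictly decreases $V(i)$ is improving.

**Proof:** (i) Boundedness follows from acyclicity. Every feasible flow uses an arc out of each node other than the sink. The number of these nodes equals the number of equations, so a basic flow uses exactly one arc out of each. Conversely, the columns of a tree form a nonsingular triangular matrix, and the corresponding flows are positive. The statement on adjacency follows from nondegeneracy.

(ii) In a tree, the supply of each node travels along its tree path, which gives the formula. A pivot at $i$ changes $V(j)$ by the same amount as $V(i)$ if the path from $j$ passes through $i$, and leaves $V(j)$ unchanged otherwise. □
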